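\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\verts}{vert}

\title[Exact Formulations of Multilinear Programs]{The Size of Exact
Semidefinite Formulations for Disjointly Constrained Multilinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

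\begin{document}

\begin{abstract}
A multilinear function on a product of polytopes attains its maximum at a tuple
of vertices. Kellner showed that a hierarchy of semidefinite relaxations
generically finds this maximum after finitely many steps. We ask how large a
semidefinite relaxation of any kind has to be if it is exact for all generic
objective functions at once. For $l$ copies of an arbitrary polytope with $n$
vertices, the answer is $n^{l-o(l)}$. So the exponential growth rate depends only
on the number of vertices, and it is attained by listing them.

We deduce the corresponding growth rates for containment under multilinear maps,
for the reformulation-linearization relaxation, and for the local and
no-signalling polytopes of $l$-person games.
\end{abstract}

\maketitle

\section{Introduction}

Let $P_i\subseteq\R^{d_i}$, $i=1,\ldots,l$, be polytopes, and let
$f(x_1,\ldots,x_l)$ be \emph{multilinear}, by which we mean affine in each of the
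tuples $x_i\in\R^{d_i}$. The associated disjointly constrained multilinear program
is
\begin{equation}\label{eq:mlp}
  f^*:=\max\left\{f(x_1,\ldots,x_l)\ |\ x_1\in P_1,\ldots,x_l\in P_l\right\}.
\end{equation}
If $P_i$ has $n_i$ vertices, then the maximum is attained at one of the
$N=n_1\cdots n_l$ tuples of vertices. Hence \eqref{eq:mlp} is a linear program in
$N$ nonnegative variables, one for each tuple.

Kellner~\cite{kellner}, extending joint work with Theobald~\cite{kt}, proposed a
sum of squares hierarchy that avoids this list. He proved that it reaches $f^*$ at
a finite step, depending on $f$, whenever the set of optimal solutions is finite.
For other finite hierarchies in the bilinear case see
Tawarmalani~\cite{tawarmalani}. This raises the question of how much semidefinite
programming can save. Fix the polytopes. What is the least size of a semidefinite
relaxation, from a hierarchy or not, that is exact for every $f$ with finitely many
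optimal solutions?

This size is the semidefinite extension complexity $\sxc$ of the tensor product of
the polytopes (see Section~\ref{sec:geometry}). For $l$ copies of a
$d$-dimensional polytope $P$ with $n$ vertices, the general bounds are
\[
  (d+1)^l\ \le\ \sxc(P^{\otimes l})\ \le\ n^l ,
\]
where the lower one comes from the dimension~\cite{grt}. One might expect the truth
to depend on how concisely $P$ can be described. A cube with $n$ vertices has
$2\log_2 n$ facets, and a regular $n$-gon is a projection of a polytope with
$O(\log n)$ facets~\cite{bn,frt}. We show that such descriptions make no difference
to the growth rate. For \emph{every} polytope,
\begin{equation}\label{eq:limit}
  \lim_{l\to\infty}\ \sxc(P^{\otimes l})^{1/l}\ =\ n .
\end{equation}
Theorem~\ref{thm:main} states this more generally for factors taken from any finite
list. The same limit follows for linear formulations.

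The study of such lower bounds goes back to Yannakakis~\cite{yannakakis}. Fiorini
et al.~\cite{fmptw} proved exponential bounds for linear formulations of the cut
polytope, and Lee, Raghavendra and Steurer~\cite{lrs} proved bounds of the form
$\exp(s^{c})$ for its semidefinite formulations, where $s$ is the number of nodes.
Recently, Kothari and Lin~\cite{kl} obtained semidefinite bounds
$\exp(\widetilde\Omega(s))$ for constraint satisfaction problems in $s$ variables,
even for approximation; see also the exponential bounds in~\cite{bi}. Those results
treat particular families of problems, and a bound of order $\exp(\Omega(s))$ gives
only some power of the number of vertices. For \eqref{eq:limit} the power has to be
$1-o(1)$. In that respect the closest work is by Kwan, Sauermann and
Zhao~\cite{ksz} and by Balla~\cite{balla}. They construct special polytopes with
$N$ vertices and dimension $N^{o(1)}$ whose \emph{linear} formulations have size
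$N^{1-o(1)}$. As far as we know, \eqref{eq:limit} is new even for linear
formulations and polygons.

The proof has a geometric and an analytic part. The geometric part produces a
multilinear program with finitely many, but very many, optimal solutions. On these
solutions every function of a few of the $x_i$ agrees with a multilinear function,
so the shape of $P$ no longer plays a role. The analytic part is a nearly tight
lower bound for semidefinite descriptions of nonnegative sums of such functions.

Section~\ref{sec:geometry} contains the definitions and the geometric part.
The main theorem is stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:apps} draws consequences for containment problems and games.

\section{Multilinear programs and their optimal sets}\label{sec:geometry}

All polytopes are assumed to have positive dimension. We write
$[k]=\{1,\ldots,k\}$, denote the vertex set of $P$ by $\verts(P)$, and denote the
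cone of real positive semidefinite $r\times r$ matrices by $\mathbb{S}^r_+$. With
$\hat x=(1,x)$, the \emph{tensor product} of $P_1,\ldots,P_l$ (cf.~\cite{bcg}) is
\[
  P_1\otimes\cdots\otimes P_l
  :=\conv\left\{\hat x_1\otimes\cdots\otimes\hat x_l\ |\ x_i\in P_i\right\}.
\]
It suffices to take $x_i\in\verts(P_i)$ here. Multilinear functions are the same as
linear functionals on the ambient tensor space, and $f^*$ is the maximum of the
functional $f$ on this polytope.

A set has a \emph{semidefinite formulation of size $r$} if it is an affine image of
an affine section of $\mathbb{S}^r_+$. Several matrix inequalities are treated as
one block diagonal inequality. The least such $r$ for a polytope $Q$ is denoted by
$\sxc(Q)$. A \emph{semidefinite relaxation} of \eqref{eq:mlp} is a set
$C\supseteq P_1\otimes\cdots\otimes P_l$ given by such a formulation, and it is
\emph{exact} for $f$ if $\sup_C f=f^*$. Each step of the hierarchy
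in~\cite{kellner}, in its moment form, is a relaxation in this sense.

A generic $f$ takes distinct values on the tuples of vertices and so has a unique
optimal solution. If $C$ is exact for all these $f$, then by continuity
$f(z)\le f^*$ for all $z\in C$ and all multilinear $f$. This forces
$C=P_1\otimes\cdots\otimes P_l$. The question in the introduction therefore asks
for $\sxc(P_1\otimes\cdots\otimes P_l)$.

We use the factorization theorem of Gouveia, Parrilo and Thomas and of Fiorini et
al.

\begin{prop}[\cite{gpt,fmptw}]\label{prop:fact}
A polytope $Q$ satisfies $\sxc(Q)\le r$ if and only if there are matrices
$V_z\in\mathbb{S}^r_+$ for the points $z\in Q$, and $U_f\in\mathbb{S}^r_+$ for the
affine functions $f$ nonnegative on $Q$, such that $f(z)=\tr(U_fV_z)$ for all $f$
and $z$.
\end{prop}

The theorem is usually stated for vertices and facet inequalities. The form above
follows by taking convex and conic combinations.

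Call $X\subseteq\verts(P_1)\times\cdots\times\verts(P_l)$ an \emph{optimal set} if
it is the set of optimal solutions of some program \eqref{eq:mlp}. Equivalently,
$X$ is nonempty and is the zero set in $P_1\times\cdots\times P_l$ of a multilinear
function that is nonnegative on this product.

\begin{cor}\label{cor:restrict}
Let $X$ be an optimal set and $r=\sxc(P_1\otimes\cdots\otimes P_l)$. There are
$V_x\in\mathbb{S}^r_+$, $x\in X$, such that every multilinear function that is
nonnegative on $X$ agrees on $X$ with $x\mapsto\tr(UV_x)$ for some
$U\in\mathbb{S}^r_+$.
\end{cor}

\begin{proof}
Let $g\ge0$ be multilinear with zero set $X$, and let $f$ be multilinear and
nonnegative on $X$. For large $\lambda$, the function $f+\lambda g$ is nonnegative
at all tuples of vertices, hence on the tensor product. It equals $f$ on $X$. Now
apply Proposition~\ref{prop:fact}.
\end{proof}

Unless $P$ is a simplex, most functions on $\verts(P)$ are not affine. The next
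lemma removes this obstacle. We prescribe how often each vertex occurs in certain
groups of positions, and then read off one entry from the other entries of its
group. Recovering several entries from disjoint groups is the principle behind the
batch codes of Ishai et al.~\cite{ikos}.

\begin{lemma}\label{lem:code}
Let $P$ be a polytope with $n$ vertices, let $D\ge1$ be an integer, let $q\ge D^2$
be a prime, and put $k=q^2$. There is an optimal set $F\subseteq\verts(P)^k$ with
\[
  |F|\ \ge\ n^k\,(q+1)^{-nD^2q}
\]
such that every function on $F$ that depends on at most $D$ of the entries
$x_1,\ldots,x_k$ is the restriction of a multilinear function.
\end{lemma}

\begin{proof}
Identify $[k]$ with the affine plane $\F_q^2$. Choose $D^2$ of its $q+1$
directions, and let $\mathcal L$ be the set of the $D^2q$ lines in these
directions. For $x\in\verts(P)^k$, record the numbers
\[
  t_{\ell,v}=|\{i\in\ell\ |\ x_i=v\}|\in\{0,\ldots,q\},
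  \qquad \ell\in\mathcal L,\ v\in\verts(P).
\]
There are at most $(q+1)^{nD^2q}$ possible records. Fix a most frequent one, and
let $F$ consist of the tuples with this record. Then $F$ has the stated size.

For each vertex $v$ choose an affine function $g_v$ with $g_v(v)=0$ that is
positive on $P\setminus\{v\}$. For $J\subseteq[k]$ and $j\ge0$ let
\[
  \sigma^{v,J}_j(x)=\sum_{I\subseteq J,\ |I|=j}\ \prod_{i\in I}g_v(x_i).
\]
This function is multilinear and nonnegative on $P^k$. It vanishes at $x\in P^k$
exactly when fewer than $j$ indices $i\in J$ satisfy $x_i\neq v$. Consequently
\[
  \sum_{\ell\in\mathcal L}\ \sum_{v\in\verts(P)}\sigma^{v,\ell}_{q-t_{\ell,v}+1}
\]
vanishes exactly when each $v$ occurs at least $t_{\ell,v}$ times on each line
$\ell$. Since $\sum_v t_{\ell,v}=q$ and the lines cover $[k]$, this is equivalent
to $x\in F$. So $F$ is an optimal set.

Let $x\in F$ and $i\in\ell\in\mathcal L$. Exactly $q-t_{\ell,v}$ entries on $\ell$
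differ from $v$. They all lie in $\ell\setminus\{i\}$ if and only if $x_i=v$. Hence
\[
  \sigma^{v,\ell\setminus\{i\}}_{q-t_{\ell,v}}(x)=
  \begin{cases}
    \prod_{w\in\verts(P)\setminus\{v\}}g_v(w)^{t_{\ell,w}} & \text{if }x_i=v,\\
    0&\text{otherwise.}
  \end{cases}
\]
The product is a positive constant. Thus, on $F$, the indicator function of $x_i=v$
agrees with a multilinear function of the entries on $\ell$.

A set of at most $D$ points determines fewer than $D^2$ directions. In one of the
chosen directions the points therefore lie on distinct parallel lines. These lines
are disjoint, so the product of the corresponding functions, one for each point, is
still multilinear. Such products span all functions of the given entries.
\end{proof}

\section{A lower bound for semidefinite formulations}\label{sec:main}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\mathcal P$ be a finite set of polytopes and let $\varepsilon>0$. There is an
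$l_0$ such that for all $l\ge l_0$ and all $P_1,\ldots,P_l\in\mathcal P$,
\[
  N^{1-\varepsilon}\ \le\ \sxc(P_1\otimes\cdots\otimes P_l)\ \le\ N,
  \qquad\text{where } N=\prod_{i=1}^l|\verts(P_i)| .
\]
In particular, $\sxc(P^{\otimes l})=n^{l-o(l)}$ for every polytope $P$ with $n$
vertices.
\end{thm}

We deduce it from a statement in which no polytopes occur. Call a function on a set
$X\subseteq Y_1\times\cdots\times Y_k$ \emph{$D$-local} if it is a sum of functions
each of which depends on at most $D$ of the $k$ coordinates.

\begin{thm}\label{thm:local}
For all integers $k\ge2$ and $m\ge1$ there is an $M_0$ with the following property.
Let $X\subseteq Y_1\times\cdots\times Y_k$ be a finite set with $M\ge M_0$
elements, and let $V_x\in\mathbb{S}^r_+$ for $x\in X$. Suppose that every
nonnegative $4m$-local function on $X$ has the form $x\mapsto\tr(UV_x)$ with
$U\in\mathbb{S}^r_+$. Then $r\ge M^{1-7/m}$.
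\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:local}]
The tensor product is an image of a simplex with $N$ vertices, which gives the
upper bound.

For the lower bound let $\varepsilon<1$, fix $m\ge14/\varepsilon$, and put $D=4m$.
Fix a prime $q\ge D^2$ so large that $(q+1)^{nD^2q}\le n^{\varepsilon q^2/4}$ for
each vertex number $n$ occurring in $\mathcal P$. Put $k=q^2$.

Arrange the indices $1,\ldots,l$ in columns of length $k$, so that all indices in a
column carry the same polytope and fewer than $k|\mathcal P|$ indices are left
over. Let $X$ be the set of tuples in which each column lies in the set $F$ of
Lemma~\ref{lem:code} and each leftover entry is a fixed vertex. Adding the
nonnegative multilinear functions that express these conditions shows that $X$ is
an optimal set. The leftover indices contribute a bounded factor to $N$, and
$N\ge2^l$. Hence $|X|\ge N^{1-\varepsilon/2}$ for large $l$.

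Regard the $k$ rows of this array as the coordinates of a point of $X$. The
indicator function of prescribed values in $D$ given rows is a product over the
columns, and each factor depends on $D$ entries of its column. By
Lemma~\ref{lem:code}, and since the columns are disjoint, it agrees on $X$ with a
multilinear function. By linearity, so does every $D$-local function of the rows.
Corollary~\ref{cor:restrict} and Theorem~\ref{thm:local} now give, for large $l$,
\[
  \sxc(P_1\otimes\cdots\otimes P_l)\ \ge\ |X|^{1-7/m}
  \ \ge\ N^{(1-\varepsilon/2)^2}\ \ge\ N^{1-\varepsilon}.\qedhere
\]
\end{proof}

The rest of the section proves Theorem~\ref{thm:local}. The test functions are
built from the polynomials $(s-b)(s-b-1)$, which are nonnegative on $\Z$ for
$b\in\Z$. They are familiar from Grigoriev's knapsack bound~\cite{grigoriev} and
its use in~\cite{lrs}.

Here is the idea. Substitute for $s$ a random integer-valued $2$-local function
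$a(x)$, and let $T(s)$ be the sum of the $V_x$ with $a(x)=s$. The test function
with parameter $b$ provides a vector $u_b$ in the kernels of $T(b)$ and $T(b+1)$.
For $c\ne b,b+1$, the function $u_b^TT(s)u_c$ vanishes at $b$, $b+1$ and $c$, and
so does its second divided difference at these nodes. If $r$ is small, then $T$
varies slowly in $s$. The divided differences then form a matrix that is close to
diagonal and also close to having small rank. A single function $a$ gives too few
values of $b$ for a contradiction, so we use $m$ independent ones. Measuring the
errors in the trace norm lets us treat them one at a time.

We now fix the notation. The integers $k$ and $m$ are constants and $M$ is large.
We write $\alpha\lesssim\beta$ if $\alpha\le(\log M)^C\beta$ with $C$ depending
only on $k$ and $m$. The operator norm is $\|\cdot\|$ and the trace norm is
$\|\cdot\|_1$. Set
\begin{gather*}
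  p=\lceil\log_2M\rceil,\qquad R=k^2p,\qquad H=\lceil M^{1/m}\rceil,\\
  S=\Z\cap[0,RH/2],\qquad B=2\Z\cap[-RH,RH].
\end{gather*}
Then $R\lesssim1$ and $|B|^m\lesssim M\le H^m$.

Let $E$ be the set of two-element subsets of $[k]$. For $e\in E$ and $x\in X$, let
$x_e$ be the corresponding pair of coordinates of $x$. For each $e$ and each value
$y$ of $x_e$, let $\tau_{e,y}$ be a sum of $p$ uniform random elements of
$\{0,\ldots,H-1\}$, all choices being independent. Define
\begin{equation}\label{eq:a}
  a(x)=\sum_{e\in E}\tau_{e,x_e}.
\end{equation}
This is a random $2$-local function with values in $S$. We analyse it with the
matrix Khintchine inequality.

\begin{prop}[{\cite[Theorem 4.1.1]{tropp}}]\label{prop:khintchine}
Let $A_y$ be finitely many complex $s_1\times s_2$ matrices, and let $\epsilon_y$
be independent uniform signs. Then
\[
  \E\Big\|\sum_y\epsilon_yA_y\Big\|\le\sqrt{2\log(s_1+s_2)}\,
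  \max\Big\{\Big\|\sum_yA_y^*A_y\Big\|,\Big\|\sum_yA_yA_y^*\Big\|\Big\}^{1/2}.
\]
\end{prop}

Let $\ee_y$ denote the standard unit vectors. By symmetrization, independent
complex random variables $\zeta_y$ with mean zero and $|\zeta_y|\le2$ satisfy
\begin{equation}\label{eq:khintchine}
  \E\Big\|\sum_y\zeta_yA_y\Big\|\le4\sqrt{2\log(s_1+s_2)}
  \Big(\Big\|\sum_y\ee_y\otimes A_y\Big\|+\Big\|\sum_y\ee_y^T\otimes A_y\Big\|\Big).
\end{equation}
Iterating this inequality is a technique of Haagerup and Pisier~\cite{hp}; see
also~\cite{blnv}. We also need the Cauchy--Schwarz inequality for matrices,
\begin{equation}\label{eq:cs}
  \Big\|\sum_x\gamma_xK_xL_x^*\Big\|\le\max_x|\gamma_x|\,
  \Big\|\sum_xK_xK_x^*\Big\|^{1/2}\Big\|\sum_xL_xL_x^*\Big\|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:random}
Let $1\le r\le M$ and $X'\subseteq X$. Suppose that $\sum_{x\in X'}V_x\preceq I$
and that $\|V_x\|\le2r/M$ for $x\in X'$. If $2\pi/H\le|\theta|\le\pi$ and the
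$\gamma_x$ are fixed complex numbers with $|\gamma_x|\le1$, then
\[
  \E\Big\|\sum_{x\in X'}\gamma_x\,e^{-\ii\theta a(x)}\,V_x\Big\|
  \ \lesssim\ \sqrt{r/M}.
\]
\end{lemma}

\begin{proof}
The common mean $\mu$ of the variables $e^{-\ii\theta\tau_{e,y}}$ satisfies
\[
  |\mu|=\left|\frac{\sin(H\theta/2)}{H\sin(\theta/2)}\right|^p
  \le\Big(\frac{\pi}{H|\theta|}\Big)^p\le2^{-p}\le\frac1M .
\]
Put $\zeta_{e,y}=e^{-\ii\theta\tau_{e,y}}-\mu$. Then $e^{-\ii\theta a(x)}$ differs
from $\prod_{e}\zeta_{e,x_e}$ by $O(1/M)$. By \eqref{eq:cs} with
$K_x=L_x=V_x^{1/2}$, it suffices to bound the expected norm of
$\sum_x\gamma_x\prod_e\zeta_{e,x_e}V_x$.

Apply \eqref{eq:khintchine} to the variables $\zeta_{e,y}$ for one $e$,
conditionally on all others. This yields two sums of the same form, in which the
factor $\zeta_{e,x_e}$ has become a tensor factor $\ee_{x_e}$ or $\ee_{x_e}^T$.
Repeat this for every $e\in E$. All matrices that occur have at most $rM^{|E|}$
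rows and columns, so each step costs a factor $\lesssim1$. We are left with one
term for each partition $E=E_1\sqcup E_2$, namely
\[
  \Big\|\sum_{x\in X'}\gamma_x\,\alpha_x\beta_x^T\otimes V_x\Big\|,
  \qquad \alpha_x=\bigotimes_{e\in E_1}\ee_{x_e},
  \quad \beta_x=\bigotimes_{e\in E_2}\ee_{x_e}.
\]
By \eqref{eq:cs}, this term is at most
\[
  \Big\|\sum_{x\in X'}\alpha_x\alpha_x^T\otimes V_x\Big\|^{1/2}
  \Big\|\sum_{x\in X'}\beta_x\beta_x^T\otimes V_x\Big\|^{1/2}.
\]
Both matrices are block diagonal, and their blocks are partial sums of the $V_x$.
So both have norm at most $1$.

One of $E_1$ and $E_2$ covers $[k]$. Indeed, if no pair in $E_1$ contains $j$, then
all pairs containing $j$ lie in $E_2$. Say $E_1$ covers $[k]$. Then $\alpha_x$
determines $x$, so each nonzero block of the first matrix is a single $V_x$. The
norm of that matrix is therefore at most $2r/M$.
\end{proof}

Next we construct a smoothed second divided difference. Recall the
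Hermite--Genocchi formula
\[
  g[t_0,t_1,t_2]=\int_\Delta g''(\lambda_0t_0+\lambda_1t_1+\lambda_2t_2)\,d\lambda,
\]
where $\Delta=\{\lambda\in\R^3_+\ |\ \lambda_0+\lambda_1+\lambda_2=1\}$ carries the
uniform measure of mass $1/2$. For distinct nodes, $g[t_0,t_1,t_2]$ is a linear
combination of the values $g(t_j)$ with coefficients that depend only on the nodes.

Fix a smooth even function $\varphi:\R\to[0,1]$ that equals $1$ on $[-2\pi,2\pi]$
and vanishes outside $[-4\pi,4\pi]$. Then
$\psi(t)=\frac1{2\pi}\int\varphi(\xi)e^{\ii\xi t}d\xi$ is a real Schwartz function
with $\int\psi=1$. Define
\[
  h_b(s)=\frac{(s-b)(s-b-1)}{H^2},\qquad
  \kappa_{b,c}(s)=\psi\Big[\frac{b-s}H,\frac{b+1-s}H,\frac{c-s}H\Big].
\]
We have $|\kappa_{b,c}(s)|\le\frac12\max|\psi''|$, and $0\le h_b(s)\le4R^2$ for
$b\in B$ and $s\in S$. The divided difference of $t\mapsto e^{\ii\theta t}$ at the
nodes $b,b+1,c$ is
\begin{equation}\label{eq:C}
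  C_\theta(b,c)=-\theta^2\int_\Delta
  e^{\ii\theta(\lambda_0b+\lambda_1(b+1))}\,e^{\ii\theta\lambda_2c}\,d\lambda .
\end{equation}

\begin{lemma}\label{lem:kernel}
For large $M$, the following hold for all $b,c\in B$ and $s\in S$.
\begin{enumerate}
\item $\displaystyle\kappa_{b,c}(s)=\frac{H^3}{2\pi}\int_{-\pi}^{\pi}
  \varphi(H\theta)\,C_\theta(b,c)\,e^{-\ii\theta s}\,d\theta$.
\item If $b\ne c$ and $s\notin\{b,b+1,c\}$, then {\rm(1)} remains true with
  $\varphi(H\theta)-1$ in place of $\varphi(H\theta)$.
\item $\sum_{b\in B}\kappa_{b,b}(s)\,h_b(s)\ge H/4$.
\item There is a real polynomial $\tilde\kappa_{b,c}(s)$ in $b,c,s$ of degree less
  than $R^2$ such that $|\kappa_{b,c}(s)-\tilde\kappa_{b,c}(s)|\le M^{-2}$ on
  $B\times B\times S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $H\ge5$, so that $\varphi(H\theta)$ is supported in $(-\pi,\pi)$.

(1) Insert
$\psi''(t/H)=-\frac{H^3}{2\pi}\int\theta^2\varphi(H\theta)e^{\ii\theta t}d\theta$
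into the Hermite--Genocchi formula.

(2) As $b$ and $c$ are even and distinct, the nodes $b,b+1,c$ are distinct. So
$\theta\mapsto C_\theta(b,c)$ is a linear combination of $e^{\ii\theta b}$,
$e^{\ii\theta(b+1)}$ and $e^{\ii\theta c}$. It follows that
$\int_{-\pi}^\pi C_\theta(b,c)e^{-\ii\theta s}d\theta=0$.

(3) For real $b$ consider
\[
  \Psi(b)=\kappa_{b,b}(s)h_b(s)
  =\int_\Delta\psi''\Big(\frac{b+\lambda_1-s}{H}\Big)h_b(s)\,d\lambda .
\]
In the variable $t=(b+\lambda_1-s)/H$, the factor $h_b(s)$ is a monic quadratic.
Two integrations by parts give $\int_\R\Psi=\frac12\cdot H\cdot2\int\psi=H$. The
function $\Psi$ is Schwartz, and its Fourier transform is supported in
$[-4\pi/H,4\pi/H]\subset(-\pi,\pi)$. Poisson summation therefore gives
$\sum_{b\in2\Z}\Psi(b)=H/2$. For even $b\notin B$ we have $|b-s|\ge RH/2$, and
$\psi''(t)=O(t^{-4})$ yields $\Psi(b)=O(H^2/(b-s)^2)$. These terms add up to
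$O(H/R)$, and $R\to\infty$ as $M\to\infty$.

(4) The three nodes in the definition of $\kappa_{b,c}(s)$ lie in $[-2R,2R]$, and
$|\psi^{(j)}|\le4(4\pi)^j$ for all $j$. On this interval, the Taylor polynomial of
$\psi''$ at $0$ of degree $R^2-1$ has error at most
\[
  64\pi^2\,\frac{(8\pi R)^{R^2}}{(R^2)!}\le64\pi^2\Big(\frac{8\pi e}{R}\Big)^{R^2}
  \le M^{-2}.
\]
Use this polynomial in place of $\psi''$ in the Hermite--Genocchi formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose that $r<M^{1-7/m}$. After restricting to the range of $\sum_xV_x$ and
applying a congruence, we may assume $\sum_{x\in X}V_x=I$. This preserves the
hypothesis and does not increase $r$. The set
\[
  X'=\{x\in X\ |\ \tr V_x\le2r/M\}
\]
has at least $M/2$ elements and satisfies the assumptions of
Lemma~\ref{lem:random}.

\smallskip\noindent\emph{Step 1: Choice of the test functions.}
Let $a_1,\ldots,a_m$ be independent copies of \eqref{eq:a}. For
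$\theta\in[-\pi,\pi]^m$ and $i\in[m]$ put
\[
  Z(\theta)=\sum_{x\in X'}e^{-\ii\sum_j\theta_ja_j(x)}V_x,\qquad
  w_i(\theta)=\Big(\frac{H^3}{2\pi}\Big)^m
  \big(\varphi(H\theta_i)-1\big)\prod_{j\ne i}\varphi(H\theta_j).
\]
If $w_i(\theta)\ne0$, then $|\theta_i|\ge2\pi/H$. In that case
Lemma~\ref{lem:random}, applied to $a_i$ conditionally on the other $a_j$, gives
$\E\|Z(\theta)\|\lesssim\sqrt{r/M}$. Moreover, $H^3\int\varphi(Ht)t^2dt=O(1)$, so
$\int|w_i(\theta)|\prod_j\theta_j^2\,d\theta=O(H^3)$. We can therefore fix
$a_1,\ldots,a_m$ such that
\begin{equation}\label{eq:choice}
  \sum_{i=1}^m\int_{[-\pi,\pi]^m}|w_i(\theta)|\,\|Z(\theta)\|\prod_{j}\theta_j^2
  \ d\theta\ \lesssim\ H^3\sqrt{r/M}\ \lesssim\ M^{-1/(2m)} .
\end{equation}

For $\bb=(b_1,\ldots,b_m)\in B^m$, the function
\[
  f_\bb(x)=\frac1M\prod_{j=1}^mh_{b_j}(a_j(x))
\]
is nonnegative. It is a polynomial of degree $2m$ in $2$-local functions, so it is
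$4m$-local. Hence $f_\bb(x)=\tr(U_\bb V_x)$ with $U_\bb\succeq0$, and
$\tr U_\bb=\sum_{x\in X}f_\bb(x)\le(4R^2)^m$.

Write $U_\bb=\sum_\nu v_\nu v_\nu^T$ with pairwise orthogonal vectors $v_\nu$, and
let $u_\bb=\sum_\nu\pm v_\nu$, with signs to be chosen in Step~2. For every choice
of signs,
\begin{equation}\label{eq:u}
  \|u_\bb\|^2=\tr U_\bb\lesssim1,\qquad\text{and}\qquad
  V_xu_\bb=0\ \text{ whenever }f_\bb(x)=0 .
\end{equation}
Define a real matrix $G$, with rows and columns indexed by $B^m$, by
\begin{equation}\label{eq:G}
  G(\bb,\cc)=\sum_{x\in X'}u_\bb^TV_xu_\cc\ \prod_{j=1}^m\kappa_{b_j,c_j}(a_j(x)),
\end{equation}
and let $\Lambda$ be its diagonal part. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:entries}
  \sum_{x\in X'}|u_\bb^TV_xu_\cc|\le\|u_\bb\|\,\|u_\cc\|\lesssim1 .
\end{equation}
In particular, $\|\Lambda\|\lesssim1$.

\smallskip\noindent\emph{Step 2: The trace is large.}
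For uniform random signs, the mean of $u_\bb^TV_xu_\bb$ is $f_\bb(x)$. Fix signs
for which $\tr\Lambda$ is at least its mean. By Lemma~\ref{lem:kernel}(3),
\begin{equation}\label{eq:trace}
  \tr\Lambda\ \ge\ \frac1M\sum_{x\in X'}\prod_{j=1}^m\sum_{b\in B}
  \kappa_{b,b}(a_j(x))\,h_b(a_j(x))\ \ge\ \frac12\Big(\frac H4\Big)^m
  \ \ge\ \frac{M}{2\cdot4^m}.
\end{equation}

\smallskip\noindent\emph{Step 3: $G$ is close to its diagonal part.}
For $0\le i\le m$, let $\mathcal D_i$ be the map on matrices that keeps the entries
with $b_j=c_j$ for all $j\le i$ and sets the others to zero. It restricts a matrix
to diagonal blocks, so it does not increase the trace norm. We have
\[
  G-\Lambda=\sum_{i=1}^m(\mathcal D_{i-1}-\mathcal D_i)G ,
\]
and the $i$-th summand involves only entries with $b_i\ne c_i$.

Consider such an entry. If $a_i(x)\in\{b_i,b_i+1,c_i\}$, then $f_\bb(x)=0$ or
$f_\cc(x)=0$, so $u_\bb^TV_xu_\cc=0$ by \eqref{eq:u}. In \eqref{eq:G} we may
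therefore expand the $i$-th factor by Lemma~\ref{lem:kernel}(2) and the other
factors by Lemma~\ref{lem:kernel}(1). This gives
\[
  (\mathcal D_{i-1}-\mathcal D_i)G
  =(\mathcal D_{i-1}-\mathcal D_i)\int_{[-\pi,\pi]^m}w_i(\theta)\,G_\theta\,d\theta,
\]
where
\[
  G_\theta(\bb,\cc)=u_\bb^TZ(\theta)u_\cc\ \prod_{j=1}^mC_{\theta_j}(b_j,c_j).
\]

Let $W$ be the matrix with columns $u_\bb$. Then
\[
  \|W^TZ(\theta)W\|_1\le\|Z(\theta)\|\sum_\bb\|u_\bb\|^2\lesssim M\,\|Z(\theta)\| .
\]
By \eqref{eq:C}, entrywise multiplication by $C_{\theta_j}(b_j,c_j)$ is
$-\theta_j^2/2$ times an average of maps that multiply on the left and on the right
by diagonal unitary matrices. Hence
$\|G_\theta\|_1\lesssim M\|Z(\theta)\|\prod_j\theta_j^2$. Together with
\eqref{eq:choice} this shows
\begin{equation}\label{eq:offdiag}
  \|G-\Lambda\|_1\ \lesssim\ M^{1-1/(2m)} .
\end{equation}

\smallskip\noindent\emph{Step 4: $G$ is close to a matrix of small rank.}
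Define $\tilde G$ by \eqref{eq:G} with $\tilde\kappa$ in place of $\kappa$. By
Lemma~\ref{lem:kernel}(4) and \eqref{eq:entries}, each of the
$|B|^{2m}\lesssim M^2$ entries of $G-\tilde G$ has absolute value
$\lesssim M^{-2}$. Thus $\|G-\tilde G\|_1\lesssim1$. Column $\cc$ of $\tilde G$ is
the image of the vector
\[
  u_\cc\otimes\bigotimes_{j=1}^m\big(1,c_j,\ldots,c_j^{R^2-1}\big)
\]
under a linear map that does not depend on $\cc$. Hence
$\rank\tilde G\le rR^{2m}\lesssim M^{1-7/m}$.

Let $\Pi$ be the orthogonal projection onto the column space of $\tilde G$. Since
$(I-\Pi)\tilde G=0$, we obtain from \eqref{eq:offdiag} that
\begin{align*}
  \tr\Lambda&=\tr(\Pi\Lambda)+\tr\big((I-\Pi)(\Lambda-\tilde G)\big)\\
  &\le\|\Lambda\|\rank\tilde G+\|\Lambda-G\|_1+\|G-\tilde G\|_1
  \ \lesssim\ M^{1-1/(2m)} .
\end{align*}
For large $M$ this contradicts \eqref{eq:trace}.
\end{proof}

\begin{remark}
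Theorem~\ref{thm:main} needs some restriction on the factors. If $P_1$ is a regular
$n$-gon and the other factors are segments, there is a linear formulation of size
$O(2^l\log n)$, and $n$ may be arbitrarily large compared with $l$. We do not know
whether the finite set $\mathcal P$ can be replaced by the set of all polytopes
with at most a given number of vertices. Lemma~\ref{lem:code} uses that the
polytopes in a column are equal.
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Containment problems and polarity}
The containment problems in~\cite{kellner,kt} ask whether a polytope, or a
projection of it, lies in another one. Consider the analogous question for
multilinear images. Given a full-dimensional polytope $P\subseteq\R^d$ and a
polytope $Q$, let $\mathcal C_l(P,Q)$ be the set of multilinear maps $\Phi$ with
$\Phi(P^l)\subseteq Q$. This is a polytope in the space of coefficients. A
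semidefinite formulation of it is a necessary and sufficient containment criterion
in the form of a linear matrix inequality in $\Phi$ and auxiliary variables.

\begin{cor}\label{cor:contain}
If $P$ has $n$ vertices, then $\sxc(\mathcal C_l(P,Q))^{1/l}\to n$ as
$l\to\infty$.
\end{cor}

\begin{proof}
Requiring $\Phi(x)\in Q$ for all $x\in\verts(P)^l$ gives a formulation of size
$O(n^l)$. For the lower bound choose $w,w'\in Q$ and an affine function $g\ge0$ on
$Q$ with $g(w)=0$ and $g(w')=1$. Each multilinear $f$ with $0\le f\le1$ on $P^l$
gives a point $\Phi_f=w+f\cdot(w'-w)$ of $\mathcal C_l(P,Q)$. Each $x\in P^l$ gives
a nonnegative affine function $\Phi\mapsto g(\Phi(x))$ on $\mathcal C_l(P,Q)$,
whose value at $\Phi_f$ is $f(x)$. After scaling, a factorization for
$\mathcal C_l(P,Q)$ as in Proposition~\ref{prop:fact} thus yields one for
$P^{\otimes l}$, with the roles of $U$ and $V$ exchanged. Now apply
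Theorem~\ref{thm:main}.
\end{proof}

There is a polar statement about facets. Let $P$ be full-dimensional with facet
inequalities $g_1\ge0,\ldots,g_s\ge0$. Let $\mathcal R_l(P)$ be the set of tensors
at which the constant multilinear function $1$ takes the value $1$ and all $s^l$
products $g_{j_1}(x_1)\cdots g_{j_l}(x_l)$ are nonnegative. This is the relaxation
of \eqref{eq:mlp} that the reformulation-linearization technique~\cite{sa} obtains
by multiplying one constraint from each factor.

\begin{cor}\label{cor:rlt}
If $P$ has $s$ facets, then $\sxc(\mathcal R_l(P))=s^{l-o(l)}$.
\end{cor}

\begin{proof}
The upper bound $s^l$ is clear. After translating $P$ and scaling the $g_j$, we
have $g_j(x)=1+y_j^Tx$, where $y_1,\ldots,y_s$ are the vertices of a polytope $P'$
with $0$ in its interior. Then $\mathcal R_l(P)$ is the set of coefficient tensors
of the multilinear functions $f\ge0$ on $(P')^l$ with $f(0)=1$. The value $f(0)$ is
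a combination, with positive weights, of the values of $f$ at all tuples of
vertices. So $\mathcal R_l(P)$ is a polytope, and it contains a positive multiple
of every nonzero $f\ge0$. Evaluation at a point of $(P')^l$ is a nonnegative affine
function on it. As in the previous proof,
$\sxc(\mathcal R_l(P))\ge\sxc((P')^{\otimes l})$.
\end{proof}

\subsection{Constrained games}
Suppose that each of $l$ cooperating players receives one of $a$ questions and
gives one of $b\ge2$ answers. The strategies of one player form the product of
simplices $P=(\Delta_b)^a$, where $\Delta_b$ has $b$ vertices. This polytope has
$b^a$ vertices and $ab$ facets, and maximizing the common expected payoff is a
program \eqref{eq:mlp}. Up to affine isomorphism, $P^{\otimes l}$ is the
\emph{local polytope} of the corresponding Bell experiment. Likewise
$\mathcal R_l(P)$, formed in the affine hull of $P$, is the \emph{no-signalling
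polytope}; see~\cite{barrett}. Theorem~\ref{thm:main} and Corollary~\ref{cor:rlt}
give the following.

\begin{cor}
For fixed $a$ and $b$, the local polytope has semidefinite extension complexity
$b^{al-o(l)}$, and the no-signalling polytope has semidefinite extension complexity
$(ab)^{l-o(l)}$.
\end{cor}

For $a=b=2$ both are $4^{l-o(l)}$, while the dimension is $3^l-1$.

We close with the bilinear case, in which two players have larger strategy sets.
If $P_1$ has $n$ vertices and $P_2$ has $s$ facets, then
\begin{equation}\label{eq:enum}
  \sxc(P_1\otimes P_2)\le ns .
\end{equation}
Indeed, $P_1\otimes P_2$ consists of the sums
$\sum_{v\in\verts(P_1)}\hat v\otimes z_v$ in which each $z_v$ lies in the cone over
$\{1\}\times P_2$ and the first coordinates of the $z_v$ add up to $1$. This
enumeration of the vertices of one factor can be nearly optimal even when both
factors have few facets.

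\begin{cor}
Let $0<\varepsilon<1$. For infinitely many $n$ there are products of simplices
$P_1$ and $P_2$, each with at most $n^\varepsilon$ facets, such that $P_1$ has $n$
vertices and
\[
  n^{1-\varepsilon}\le\sxc(P_1\otimes P_2)\le n^{1+\varepsilon}.
\]
\end{cor}

\begin{proof}
Fix $m\ge7/\varepsilon$ and $k>4m/\varepsilon$, and let $b$ be large. Let
$P_1=(\Delta_b)^k$, whose $n=b^k$ vertices are the tuples $y\in[b]^k$. Let $P_2$
have one simplex factor with vertex set $[b]^J$ for each $J\subseteq[k]$ with
$|J|=4m$. The numbers of facets are $kb$ and $\binom{k}{4m}b^{4m}$, both at most
$n^\varepsilon$. The upper bound follows from \eqref{eq:enum}.

For vertices $y$ of $P_1$ and $(z_J)_J$ of $P_2$, count the pairs $j\in J$ with
$y_j\neq(z_J)_j$. This count extends to a nonnegative bilinear function on
$P_1\times P_2$. Its zeros are the pairs of vertices with $z_J=y_J$ for all $J$.
They form an optimal set, which we identify with $[b]^k$. On this set every
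$4m$-local function of $y$ is a linear function of the second player's strategy.
Corollary~\ref{cor:restrict} and Theorem~\ref{thm:local} give the lower bound.
\end{proof}

\end{document}
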